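\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Error Bound for High-dimensional\\ Autoregressive Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Autoregressive generalized linear models describe binary and count-valued time series in which each node of a network responds to the recent activity of the others. Hall, Raskutti and Willett bounded the error of the $\ell_1$-regularized maximum likelihood estimator in these models using empirical process theory for martingales. This paper gives a self-contained proof of their theorem, with the same constant, in about a page. The only tail bound it needs is Markov's inequality, applied to one quadratic form on a finite grid. An averaging step due to Maurey then covers all other directions. For $M$ nodes and maximum in-degree $\rho$, with the other constants fixed, the proof requires order $\rho^2\log M$ observations instead of $\rho^3\log M$. Changing one estimate gives $\rho\log M$ for the Bernoulli model.
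\end{abstract}

\section{Learning Autoregressive Networks in High Dimensions}

Suppose that we record each day which of a large group of computers raised an alarm, and wish to learn which machines pass their faults to which others. Each day's record is both a response to the previous day and a predictor of the next, so the experimental design is produced by the network we are trying to learn. Any guarantee of accuracy must therefore answer the question \emph{``why does a single trajectory explore enough directions to identify a sparse network?''} This paper gives an elementary answer.

For Gaussian autoregressions, Basu and Michailidis \cite{BM} answer the question through the spectral density. Hall, Raskutti and Willett \cite{HRW} treat the \emph{generalized linear autoregressive} (GLAR) model, which includes Bernoulli and Poisson processes, without assuming stationarity. The proof of their main theorem uses a martingale bounded difference inequality, the sequential symmetrization of \cite{RST}, a contraction step, and a bound on a sequential Rademacher complexity. Pandit et al.\ \cite{Pandit} study stationary Bernoulli processes with many lags, using concentration for Markov chains and metric entropy.

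The closest work to ours, and the simplest earlier argument we know, is that of Mark, Raskutti and Willett \cite[Theorem 3.1 and Appendix A.1]{MRW}. It is written for saturated Poisson processes and decomposable regularizers \cite{NRWY}, and it adapts to the GLAR model. It centers the Gram matrix by its conditional expectations and applies the Azuma--Hoeffding inequality to the entries. Entrywise closeness then gives a restricted eigenvalue condition, as in \cite{vdGB}.

The proofs in \cite{HRW} and \cite{MRW} both control the deviation of a sum of squares from the sum of its conditional means. The theorem needs only that the sum of squares is not small. In a fixed direction this follows at once from $e^{-x}\le 1-x/2$ on $[0,1]$, and finitely many directions are enough. The contributions of this paper are as follows:
\begin{itemize}
\item A proof of \cite[Theorem 1]{HRW} that uses no empirical process theory, constructs no centered martingale, and quotes no concentration inequality.
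\item A deterministic step in which one scalar inequality gives both the usual cone inequality and the range where strong convexity is needed. The constraint set of the estimator plays no role.
\item Explicit sample sizes, of smaller order than those in \cite{HRW}, including one that is linear in the row sparsity for the Bernoulli model.
\end{itemize}

The individual devices are not new. The deterministic step is a form of the basic inequality for the LASSO \cite{BRT}, which \cite{HRW} also uses to bound the natural parameters. The estimate in a fixed direction is Chernoff's method; see \cite{SMTJR,ZT} for lower-tail arguments in time series. The averaging step is Maurey's \cite{Pisier}, and was applied to restricted eigenvalues by Oliveira \cite[Lemma 5.1]{Oliveira} and by Lecu\'e and Mendelson \cite[Lemma 2.7]{LM}. Those papers first prove a bound over \emph{all} sparse vectors, by PAC-Bayesian or VC arguments for independent samples. We can omit that stage because the averaging visits only a finite grid, a fact familiar from quadratic optimization over the simplex \cite{BdK,Nesterov}. Dependence between observations then costs nothing.

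Section~\ref{sec:form} recalls the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} compares the proof with its predecessors and comments on the assumption.

\section{Problem Formulation}
\label{sec:form}

Let $(X_t)_{t\ge0}$ be a Markov chain in $\mathbb{R}^M$. Given the past, the coordinates of $X_{t+1}$ are independent, with
\begin{equation}
\label{eq:model}
X_{t+1,m}\mid X_t\sim p(\nu_m+a_m^{*\top}X_t),\qquad p(x\mid\theta)=h(x)\exp\big(\phi(x)\theta-Z(\theta)\big).
\end{equation}
The log-partition function $Z$ is convex, and $\E[\phi(X_{t+1,m})\mid X_t]=Z'(\nu_m+a_m^{*\top}X_t)$. The offsets are known and satisfy $|\nu_m|\le\tilde\nu$. The unknown matrix $A^*\in[a_{\min},a_{\max}]^{M\times M}$ has rows $a_m^{*\top}$, and we write
\[
\rho_m=\|a_m^*\|_0,\qquad \rho=\max_m\rho_m,\qquad s=\sum_m\rho_m,\qquad R=\max_m\|a_m^*\|_1 .
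\]
Thus $R\le\rho\tilde a$, where $\tilde a=\max(|a_{\min}|,|a_{\max}|)$.

We observe $X_0,\dots,X_T$. The penalized negative log-likelihood is a sum over rows, so the regularized maximum likelihood estimator (RMLE) $\widehat A$ has rows
\begin{equation}
\label{eq:rmle}
\widehat a_m\in\argmin_{a\in[a_{\min},a_{\max}]^M}\ \frac1T\sum_{t=0}^{T-1}\Big(Z(\nu_m+a^\top X_t)-a^\top X_t\,\phi(X_{t+1,m})\Big)+\lambda\|a\|_1 .
\end{equation}
Any minimizer may be chosen. As in \cite{HRW}, the regularization parameter $\lambda>0$ is required to dominate the noise:
\begin{equation}
\label{eq:lambda}
\lambda\ge\max_{1\le m\le M}\frac2T\bigg\|\sum_{t=0}^{T-1}\Big(\phi(X_{t+1,m})-\E[\phi(X_{t+1,m})\mid X_t]\Big)X_t\bigg\|_\infty .
\end{equation}

\section{Main Results}
\label{sec:main}

The hypothesis is that a fixed fraction of the observations is bounded and conditionally nondegenerate.

\begin{assumption}
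\label{as}
There are constants $U,\sigma,\omega>0$ and $\xi\in(0,1]$, and possibly random times $0\le\tau_1<\dots<\tau_n<T$ with $n=\lceil\xi T\rceil$, such that the following hold for $Y_i=X_{\tau_i}$, $1\le i\le n$:
\begin{enumerate}
\item $\|Y_i\|_\infty\le U$.
\item $Z(x)\ge Z(y)+Z'(y)(x-y)+\frac\sigma2(x-y)^2$ whenever $|x|,|y|\le\tilde\nu+5RU$.
\item $\E[Y_iY_i^\top\mid Y_1,\dots,Y_{i-1}]\succeq\omega I$.
\end{enumerate}
\end{assumption}

This is Assumption 1 of \cite{HRW}, with $\tau_1,\dots,\tau_n$ the first $n$ elements of their index set $\mathcal T$. They impose condition 2 on the larger interval of radius $\tilde\nu+9\rho\tilde aU$. They write condition 3 with conditioning on $Y_{i-1}$ alone, but their proof uses it in the form above; Section~\ref{sec:select} returns to this point.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{as} holds. Let $r\ge1$, $\delta\in(0,1)$ and $k=\lceil192\,U^2r/\omega\rceil$, and suppose
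\begin{equation}
\label{eq:T}
\xi T\ge k^2\log(2M)+k\log(1/\delta).
\end{equation}
Then with probability at least $1-\delta$, for every $\lambda>0$ satisfying \eqref{eq:lambda} and every row with $\rho_m\le r$,
\begin{equation}
\label{eq:row}
\|\widehat a_m-a_m^*\|_2^2\le\frac{144}{\xi^2\sigma^2\omega^2}\,\rho_m\lambda^2 .
\end{equation}
If $r\ge\rho$, then on the same event
\begin{equation}
\label{eq:frob}
\|\widehat A-A^*\|_F^2\le\frac{144}{\xi^2\sigma^2\omega^2}\,s\lambda^2 .
\end{equation}
\end{theorem}

Weakening \eqref{eq:T} gives the theorem of Hall, Raskutti and Willett in its original form, with an explicit constant $c$ independent of $M$, $T$, $\rho$ and $s$.

\begin{corollary}[{\cite[Theorem 1]{HRW}}]
\label{cor}
Suppose Assumption~\ref{as} and \eqref{eq:lambda} hold, and let $c=193^2\max(U^4,U^8)/\xi$. For each row $m$, the bound \eqref{eq:row} holds with probability at least $1-\delta$ if
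\[
T\ge\frac{c\rho_m^2}{\omega^2}\Big(\frac{\rho_m\log(2M)}{\omega^2}+\log(1/\delta)\Big).
\]
The bound \eqref{eq:frob} holds with probability at least $1-\delta$ if
\[
T\ge\frac{c\rho^2}{\omega^2}\Big(\Big(\frac{\rho}{\omega^2}+1\Big)\log(2M)+\log(1/\delta)\Big).
\]
\end{corollary}

As in \cite{HRW}, finding a deterministic $\lambda$ that satisfies \eqref{eq:lambda} with high probability is a separate question, which depends on the exponential family.

\subsection{Example: Bernoulli Distribution}

Here $X_t\in\{0,1\}^M$, $\phi(x)=x$ and $Z(\theta)=\log(1+e^\theta)$. The proof of Theorem~\ref{thm:main} does not use the conditional independence of the coordinates. Using it improves the sample size.

\begin{theorem}
\label{thm:bern}
For $T\ge2$ and any initial state, the Bernoulli process satisfies Assumption~\ref{as} with
\[
U=1,\qquad \xi=1-1/T,\qquad \omega=(3+e^{\tilde\nu+R})^{-1},\qquad \sigma=(3+e^{\tilde\nu+5R})^{-1}.
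\]
For this process, Theorem~\ref{thm:main} remains true with \eqref{eq:T} replaced by
\[
T-1\ge\frac{32}{\omega}\big(k\log(2M)+\log(1/\delta)\big).
\]
\end{theorem}

When $\tilde\nu$ and $R$ are bounded, order $\rho\log(2M)+\log(1/\delta)$ observations therefore suffice for \eqref{eq:frob}, with no condition on mixing.

\section{Proofs}
\label{sec:proofs}

Throughout, let
\[
Q(v)=\frac1n\sum_{i=1}^n(v^\top Y_i)^2 .
\]

\subsection{Proof of Theorem \ref{thm:main}}

We bound $Q$ from above at the estimation error, bound it from below everywhere, and compare.

\subsubsection{Part 1: The upper bound}

\begin{lemma}
\label{lem:upper}
If $\lambda>0$ satisfies \eqref{eq:lambda}, then for every row the error $\Delta=\widehat a_m-a_m^*$ obeys
\[
\xi\sigma\,Q(\Delta)+\lambda\|\Delta\|_1\le4\lambda\sqrt{\rho_m}\,\|\Delta\|_2 .
\]
\end{lemma}

\begin{proof}
Write $a=a_m^*$ and $\theta_t=\nu_m+a^\top X_t$. By convexity,
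\[
B_t:=Z(\theta_t+\Delta^\top X_t)-Z(\theta_t)-Z'(\theta_t)\Delta^\top X_t\ge0 .
\]
The objective in \eqref{eq:rmle} is no larger at $a+\Delta$ than at $a$, which says that
\[
\frac1T\sum_{t=0}^{T-1}B_t\le\frac1T\sum_{t=0}^{T-1}\big(\phi(X_{t+1,m})-Z'(\theta_t)\big)\Delta^\top X_t+\lambda\big(\|a\|_1-\|a+\Delta\|_1\big).
\]
By \eqref{eq:lambda}, the first term on the right is at most $\frac\lambda2\|\Delta\|_1$. Add $\frac\lambda2\|\Delta\|_1$ to both sides, double, and apply $|x|+|y|-|x+y|\le2\min(|x|,|y|)$ in each coordinate:
\begin{equation}
\label{eq:basic}
\frac2T\sum_{t=0}^{T-1}B_t+\lambda\|\Delta\|_1\le4\lambda\sum_{j=1}^M\min(|a_j|,|\Delta_j|).
\end{equation}
The sum on the right is at most $\|a\|_1\le R$, so $\|\Delta\|_1\le4R$. At the times $\tau_i$, both $\theta_t$ and $\theta_t+\Delta^\top X_t$ therefore lie in the interval of condition 2. This gives $2B_{\tau_i}\ge\sigma(\Delta^\top Y_i)^2$, and hence $\frac2T\sum_tB_t\ge\xi\sigma Q(\Delta)$. The sum on the right of \eqref{eq:basic} has at most $\rho_m$ nonzero terms, so by Cauchy--Schwarz it is also at most $\sqrt{\rho_m}\|\Delta\|_2$.
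\end{proof}

\subsubsection{Part 2: The lower bound}

\begin{lemma}
\label{lem:lower}
For each integer $k\ge1$, with probability at least $1-(2M)^ke^{-n/k}$,
\[
\omega\|v\|_2^2\le2Q(v)+\frac{4U^2}{k}\|v\|_1^2\qquad\text{for all }v\in\mathbb{R}^M .
\]
\end{lemma}

\begin{proof}
Let $F(v)=\frac\omega2\|v\|_2^2-Q(v)$. By homogeneity, we need $F(v)\le2U^2/k$ whenever $\|v\|_1=1$.

Call $u$ a \emph{grid point} if it is an average of $k$ vectors from $\{\pm e_1,\dots,\pm e_M\}$, with repetition allowed. For a fixed grid point, $x_i=(u^\top Y_i)^2/U^2$ lies in $[0,1]$, where $e^{-x}\le1-x/2$. Condition 3 gives
\[
\E[e^{-x_i}\mid Y_1,\dots,Y_{i-1}]\le1-\frac{\omega\|u\|_2^2}{2U^2}\le\exp\Big(-\frac{\omega\|u\|_2^2}{2U^2}\Big).
\]
Conditioning successively yields $\E\,e^{nF(u)/U^2}\le1$, so by Markov's inequality
\begin{equation}
\label{eq:point}
\Prob\big(F(u)>U^2/k\big)\le e^{-n/k}.
\end{equation}
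There are at most $(2M)^k$ grid points. With the stated probability, then, $F\le U^2/k$ at all of them.

Fix data for which this holds, and let $\|v\|_1=1$. Draw $k$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Their average $u$ is a random grid point with mean $v$, and each $u^\top Y_i$ has variance at most $U^2/k$. Writing $\E_u$ for the expectation over these draws, we have $\E_u\|u\|_2^2\ge\|v\|_2^2$ and $\E_uQ(u)\le Q(v)+U^2/k$. Hence
\[
F(v)\le\E_uF(u)+U^2/k\le2U^2/k. \qedhere
\]
\end{proof}

\subsubsection{Part 3: Comparison}

By \eqref{eq:T}, the event of Lemma~\ref{lem:lower} has probability at least $1-\delta$. It does not depend on $m$ or $\lambda$. On this event take $v=\Delta=\widehat a_m-a_m^*$, and bound each of $Q(\Delta)$ and $\|\Delta\|_1$ by Lemma~\ref{lem:upper}:
\[
\omega\|\Delta\|_2^2\le\frac{8\lambda\sqrt{\rho_m}}{\xi\sigma}\|\Delta\|_2+\frac{64U^2\rho_m}{k}\|\Delta\|_2^2 .
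\]
If $\rho_m\le r$, then $64U^2\rho_m/k\le\omega/3$, and so $\|\Delta\|_2\le12\lambda\sqrt{\rho_m}/(\xi\sigma\omega)$. This is \eqref{eq:row}, and summing over the rows gives \eqref{eq:frob}. \qed

\subsection{Proof of Corollary \ref{cor}}

If $\rho_m=0$, Lemma~\ref{lem:upper} gives $\widehat a_m=a_m^*$ for every $T$; this also covers $\rho=0$. Otherwise take $r=\rho_m$ for the first claim and $r=\rho$ for the second. Conditions 1 and 3 force $\omega\le U^2$, so $k\le193U^2r/\omega$ and $1\le U^4r/\omega^2$. The right side of \eqref{eq:T} is thus at most
\[
\frac{193^2U^4r^2}{\omega^2}\big(\log(2M)+\log(1/\delta)\big)\le\xi\,\frac{cr^2}{\omega^2}\Big(\frac{r\log(2M)}{\omega^2}+\log(1/\delta)\Big)\le\xi T,
\]
and Theorem~\ref{thm:main} applies. \qed

\subsection{Proof of Theorem \ref{thm:bern}}

Take $\tau_i=i$ for $1\le i\le n=T-1$, and let $\E_i$ denote expectation given $X_0,\dots,X_{i-1}$. Since
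\[
Z''(\theta)=(2+e^\theta+e^{-\theta})^{-1}\ge(3+e^{|\theta|})^{-1},
\]
condition 2 holds, and each coordinate of $X_i$ has conditional variance at least $\omega$. The coordinates are conditionally independent, so condition 3 holds as well. Condition 1 is immediate.

For the second claim it suffices to prove \eqref{eq:point} with $e^{-n\omega/32}$ on the right, since the rest of the proof is unchanged. We prove the stronger bound $\Prob(F(u)>0)\le e^{-n\omega/32}$. As $F(0)=0$ and $F$ is homogeneous, we may assume $\|u\|_2=1$.

Let $W=u^\top X_i$ have conditional mean $\mu$ and conditional variance $b^2\ge\omega$. Then $W-\mu$ is a sum of conditionally independent centered terms bounded by $1$, so
\[
\E_i(W-\mu)^4\le3b^4+b^2\le(3+1/\omega)b^4 .
\]
By the Minkowski and Cauchy--Schwarz inequalities, and because $\omega\le1/4$,
\[
\E_iW^4\le\big(|\mu|+(3+1/\omega)^{1/4}b\big)^4\le\big(1+\sqrt{3+1/\omega}\,\big)^2(\mu^2+b^2)^2\le\frac4\omega(\E_iW^2)^2 .
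\]
Thus $V=W^2/\E_iW^2$ satisfies $\E_iV=1$, $\E_iV^2\le4/\omega$ and $W^2\ge\omega V$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E_ie^{-W^2/8}\le\E_ie^{-\omega V/8}\le1-\frac\omega8+\frac\omega{32}\le e^{-3\omega/32}.
\]
Conditioning successively gives $\E e^{-nQ(u)/8}\le e^{-3n\omega/32}$. Markov's inequality now yields
\[
\Prob(F(u)>0)=\Prob(Q(u)<\omega/2)\le e^{n\omega/16-3n\omega/32}=e^{-n\omega/32},
\]
as required. \qed

\section{Discussion}
\label{sec:disc}

Temporal dependence enters the proof of Theorem~\ref{thm:main} once, in the successive conditioning before \eqref{eq:point}. The box in \eqref{eq:rmle} enters only through the feasibility of $a_m^*$. The theorem therefore also covers any minimizer of the unconstrained problem, which is the estimator used in the experiments of \cite{HRW}.

\subsection{Comparison with earlier proofs}

Lemma~\ref{lem:lower} replaces all of the empirical process argument in \cite{HRW}: the bounded difference inequality, symmetrization, contraction, and the Rademacher bound with its supporting martingale lemma. The case analysis on the size of the error also disappears.

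The saving over \cite{MRW} is smaller. That route needs the matrix of conditional second moments, a two-sided bound for each of $M^2$ centered martingales, and the Azuma--Hoeffding inequality to supply those bounds. It also obtains strong convexity from $\ell_1$ constraints on the rows of the estimator. The present proof needs none of these, and adds one variance computation. A reader who takes Azuma--Hoeffding for granted will find the two probabilistic steps similar in length, so the gain there lies in what has to be known beforehand.

The conclusion is also stronger. Applied row by row, the entrywise route requires $\xi T$ of order $k^2\log(2M/\delta)$, so it too improves $\rho^3$ to $\rho^2$. In \eqref{eq:T} the coefficient of $\log(1/\delta)$ is only $k$, and in Theorem~\ref{thm:bern} the coefficient of $\log(2M)$ is of order $k/\omega$.

\subsection{The selected observations}
\label{sec:select}

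Conditioning on $Y_{i-1}$ is the same as conditioning on $Y_1,\dots,Y_{i-1}$ whenever $(Y_i)$ is a Markov chain. This is the case for deterministic times. By the strong Markov property, it is also the case for the successive visits to $\{x:\|x\|_\infty\le U\}$. These are the selections behind the Bernoulli and Poisson examples of \cite{HRW}. For arbitrary selections the longer conditioning cannot simply be dropped: the appendix shows that Corollary~\ref{cor} would then fail for every $c$ depending only on $U$ and $\xi$.

Two relaxations need no new argument. First, Lemma~\ref{lem:lower} does not use $\tau_n<T$. If that inequality holds only with high probability, one adds $\Prob(\tau_n\ge T)$ to $\delta$. Second, when $n\ge2$, condition 3 may be omitted for $i=1$, which allows a deterministic $X_0$ to be selected. Since $\omega\le U^2$, the bound \eqref{eq:point} then loses a factor of at most $e^{1/2}<2$. Since $F$ is even, the union bound needs only $(2M)^k/2$ grid points, which recovers this loss.

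\section{Conclusions}

The error bound for the RMLE in sparse GLAR models follows from two inequalities for one sum of squares. The upper bound comes from optimality and the triangle inequality. The lower bound comes from Markov's inequality on a grid and an average over that grid. Further information about the observations can be used by improving the single estimate \eqref{eq:point}, as the Bernoulli example shows.

\section{Appendix}

\subsection{An example concerning condition 3}

This example is not used in the proofs above. Take the Bernoulli model with $M=1$ and $X_0$ uniform on $\{0,1\}$. For $0<q<1/4$, choose $\nu$ and $a^*>0$ so that the chain moves from $0$ to $1$ with probability $3q$ and from $1$ to $0$ with probability $q$. Take the box $[0,a^*]$ and $\xi=1/2$.

Shorten every run of zeros in the trajectory to its first zero. The resulting sequence $(\tilde Y_i)$ is a Markov chain that moves to $1$ with probability at least $3/4$ from either state, and each $\tilde Y_i$ takes each value with probability at least $q/2$. Select the times of $\tilde Y_1,\dots,\tilde Y_n$ if they all precede $T$, and select $0,\dots,n-1$ otherwise. The long-run fraction of ones in $(X_t)$ is $3/4$, so the probability of the second case tends to zero. For large $T$, it follows that $\E[Y_i^2\mid Y_{i-1}]\ge1/2$ for $2\le i\le n$, and $\E Y_1^2=1/2$. The assumption with one-step conditioning thus holds with $U=1$, $\omega=1/2$ and some $\sigma>0$ independent of $T$.

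With probability $\frac12(1-3q)^{T-1}$, all of $X_0,\dots,X_{T-1}$ vanish. Then every $\lambda>0$ satisfies \eqref{eq:lambda} and the RMLE is $0$, so \eqref{eq:row} fails for small $\lambda$. Corollary~\ref{cor} would bound this probability by $16e^{-T/(4c)}$. For any fixed $c$, that is false when $q$ is small and $T$ is large.

\begin{thebibliography}{99}

\bibitem{BM}
S.~Basu and G.~Michailidis, ``Regularized estimation in sparse high-dimensional time series models,'' \emph{Annals of Statistics}, vol.~43, no.~4, pp.~1535--1567, 2015.

\bibitem{HRW}
E.~C. Hall, G.~Raskutti, and R.~M. Willett, ``Inference of high-dimensional autoregressive generalized linear models,'' arXiv:1605.02693, 2016. Published as ``Learning high-dimensional generalized linear autoregressive models,'' \emph{IEEE Transactions on Information Theory}, 2019. Numbering follows the arXiv version.

\bibitem{RST}
A.~Rakhlin, K.~Sridharan, and A.~Tewari, ``Sequential complexities and uniform martingale laws of large numbers,'' \emph{Probability Theory and Related Fields}, vol.~161, pp.~111--153, 2015.

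\bibitem{Pandit}
P.~Pandit, M.~Sahraee-Ardakan, A.~A. Amini, S.~Rangan, and A.~K. Fletcher, ``High-dimensional Bernoulli autoregressive process with long-range dependence,'' arXiv:1903.09631, 2019.

\bibitem{MRW}
B.~Mark, G.~Raskutti, and R.~Willett, ``Network estimation from point process data,'' arXiv:1802.04838, 2018.

\bibitem{NRWY}
S.~Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu, ``A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers,'' \emph{Statistical Science}, vol.~27, no.~4, pp.~538--557, 2012.

\bibitem{vdGB}
S.~van de Geer and P.~B\"uhlmann, ``On the conditions used to prove oracle results for the Lasso,'' \emph{Electronic Journal of Statistics}, vol.~3, pp.~1360--1392, 2009.

\bibitem{BRT}
P.~Bickel, Y.~Ritov, and A.~Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Annals of Statistics}, vol.~37, no.~4, pp.~1705--1732, 2009.

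\bibitem{SMTJR}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Proc. COLT}, 2018.

\bibitem{ZT}
I.~Ziemann and S.~Tu, ``Learning with little mixing,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{Pisier}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, 1981.

\bibitem{Oliveira}
R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.

\bibitem{LM}
G.~Lecu\'e and S.~Mendelson, ``Sparse recovery under weak moment assumptions,'' arXiv:1401.2188, 2014.

\bibitem{BdK}
I.~M. Bomze and E.~de Klerk, ``Solving standard quadratic optimization problems via linear, semidefinite and copositive programming,'' \emph{Journal of Global Optimization}, vol.~24, pp.~163--185, 2002.

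\bibitem{Nesterov}
Yu.~Nesterov, ``Random walk in a simplex and quadratic optimization over convex polytopes,'' CORE Discussion Paper 2003/71, 2003.

\end{thebibliography}
\end{document}
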